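# forkSGD: Faster Non-Convex Optimisation under Sparse Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse gradient noise is the standard example of a setting that favours sign-based optimisers. Yet the guarantee for signSGD decays like $N^{-1/4}$ in the number $N$ of stochastic gradients even when just one coordinate is noisy, and this is tight for that algorithm. We prove that the rate can be beaten under the same assumptions, in any dimension. Our method, forkSGD, tries both signs of the noisiest coordinate and uses the other coordinates to prune the resulting tree. Up to a subpolynomial factor, it replaces $\|\vec\sigma\|_1$ by $\|\vec\sigma\|_1-\|\vec\sigma\|_\infty$ in the leading term of the complexity. With one noisy coordinate the rate becomes $N^{-1/2+o(1)}$. The noisy coordinate may be replaced by any known direction, and a lower bound matches every term of the result up to the same factor. We also beat the exponent $1/4$ for two, three and four noisy directions.

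## 1 Introduction

Stochastic gradients are rarely equally reliable in all directions, and a few very noisy components can dictate the batch size of a whole training run. Bernstein et al. (2018) modelled this by giving each coordinate its own noise level $\sigma_i$. After tuning, their main theorem says that signSGD finds a point with expected $\ell_1$ gradient norm at most $\epsilon$ using

$$O\!\left(\frac{\Delta L\|\vec\sigma\|_1^2}{\epsilon^4}+\frac{\Delta L}{\epsilon^2}\right) \tag{1}$$

gradient calls. Here $\Delta$ is the initial gap and $L$ measures smoothness. They illustrate the benefit of signs with a problem in which only the first coordinate is noisy.

The leading term of (1) is a product. There are $\Delta L/\epsilon^2$ steps, and each pays $\|\vec\sigma\|_1^2/\epsilon^2$ samples to learn which way the noisy coordinates should move. It is hard to see how the payment could be avoided, since every move of the quiet coordinates may change the answer.

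We show that with one noisy coordinate the product becomes a sum, up to a subpolynomial factor. The basic step does not estimate the noisy sign at all.

> **Algorithm 1** Fork step, for one noisy coordinate $x$
>
> **Input:** learning rate $\delta$, current point $(x,y)\in\mathbb R\times\mathbb R^{d-1}$
>
> $\hat g\leftarrow$ mini-batch estimate of $\nabla_y f(x,y)$
>
> **return** both $(x-\delta,\;y-\delta\,\mathrm{sign}(\hat g))$ and $(x+\delta,\;y-\delta\,\mathrm{sign}(\hat g))$

Repeated forking grows an exponentially large tree. But two points with the same $x$ can be compared by integrating the quiet part of the gradient. We prove that such comparisons cut the tree down to nearly linear size, while preserving either a large descent or a nearly stationary point.

We then prove that the resulting complexity is nearly optimal. Finally, we extend the approach to as many as four noisy directions, where the gain is smaller but still polynomial.

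## 2 Related Work

**Sign-based methods:** Bernstein et al. (2018) work with a separable smoothness condition, which Balles et al. (2020) relax to $\ell_\infty$ smoothness. Momentum removes the need for large batches (Sun et al., 2023; Jiang et al., 2025), and Yu et al. (2026) treat heavy-tailed noise.

The closest results to ours are by Tao et al. (2026a; 2026b). The first paper proves (1) under $\ell_\infty$ smoothness and shows that it is tight for constant-step signSGD, whatever the vector $\vec\sigma$. It also finds that the advantage over SGD is greatest for one-coordinate noise. The second paper proves tightness for the momentum version when $d\ge3$ and at least two coordinates are noisy. To our knowledge, no earlier guarantee in general dimension improves the exponent in (1) for any non-zero $\vec\sigma$. Table 1 gives the comparison.

*Table 1. Gradient calls in arbitrary dimension when only $k$ coordinates are noisy. Logarithmic factors are omitted.*

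| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Earlier guarantees | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| This paper | $\epsilon^{-2-o(1)}$ | $\epsilon^{-15/4}$ | $\epsilon^{-34/9}$ | $\epsilon^{-74/19}$ |

**Lower bounds:** building on Carmon et al. (2020), Arjevani et al. (2023) show that every algorithm needs order $\epsilon^{-4}$ calls under bounded total variance. Their noise moves to a new direction as the algorithm progresses. Our results show that this matters: noise confined to one fixed direction is far less harmful.

**Low-dimensional optimisation:** with exact oracles and very few variables, one can beat gradient descent by trapping a stationary point in a shrinking region (Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023; Chewi et al., 2023). We borrow the idea of a trap, and that of examining only its boundary. In our setting only the noise is low-dimensional. The objective is non-convex in arbitrarily many other variables, and moving them can undo a trap. The pruning rule that deals with this is our main technical contribution.

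**Estimation tools:** we use randomised line integrals (Zhang et al., 2020), the median trick (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016) and selection among independent runs (Ghadimi & Lan, 2013). Section 5 also uses dynamic programming in the manner of Viterbi (1967), and the link between estimation from noisy differences and electrical flows (Barooah & Hespanha, 2007).

## 3 Convergence Analysis of forkSGD

We minimise a differentiable $f:\mathbb R^d\to\mathbb R$ with gradient $g$, starting from $z_0$.

**Assumption 1** (Lower bound). $f(z_0)-\inf f\le\Delta$.

**Assumption 2** (Smooth). For all $z,z'$,
$$\big|f(z')-f(z)-\langle g(z),z'-z\rangle\big|\le \tfrac L2\|z'-z\|_\infty^2 .$$

The separable condition of Bernstein et al. (2018) implies this with $L=\|\vec L\|_1$.

**Assumption 3** (Variance bound). A query at $z$ returns $g(z)+\xi$, where $\xi$ is drawn afresh, $\mathbb E\xi=0$ and $\mathbb E\xi_i^2\le\sigma_i^2$. We write $\sigma:=\|\vec\sigma\|_1$.

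The last assumption records how much noise remains once $k$ directions are set aside.

**Assumption 4** (Residual noise). There are a known $k$-dimensional subspace $U$ and a known linear map $\Pi:\mathbb R^d\to U$ such that $\mathbb E(\xi-\Pi\xi)_i^2\le\tau_i^2$ at every query point. We write $\tau:=\|\vec\tau\|_1$.

Since $\Pi=0$ is allowed, we take $\tau\le\sigma$. *Assumption 4 places no new restriction on the problem.* If $\Pi$ projects onto the $k$ noisiest coordinates, it follows from Assumption 3, with $\tau$ the sum of the remaining $\sigma_i$. The general form also covers dense noise with a dominant common component.

Throughout, $C$ and $c$ denote positive universal constants.

> **Theorem 1** (Non-convex convergence rate of forkSGD). Suppose Assumptions 1 to 4 hold with $k=1$. Let $0<\epsilon\le\sqrt{\Delta L}$ and
> $$\kappa:=\min\left\{\frac{\Delta L}{\epsilon^2},\ \frac{\sigma^2+\epsilon^2}{\tau^2+\epsilon^2}\right\}.$$
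> Then forkSGD returns $\hat z$ with $\mathbb E\|g(\hat z)\|_1\le\epsilon$ using
> $$N\le Ce^{C\sqrt{\log\kappa}}\left[\frac{\Delta L\tau^2}{\epsilon^4}+\frac{\Delta L+\sigma^2}{\epsilon^2}\right]$$
> gradient calls. Under Assumptions 1 to 3 alone, this holds with $\tau=\|\vec\sigma\|_1-\|\vec\sigma\|_\infty$.

The algorithm and proof are given in Appendices A and B. To see the idea, call the noisy coordinate of a point its *position*. Score each node of the fork tree by its objective value plus a fixed charge per step taken. If neither child of a node scores lower than the node itself, then the node has a small gradient.

The search keeps an interval of positions around the start, with one live node at each end. Forking both produces four tips. A tip that loses to an expanded node at its own position is dropped. A tip that wins can serve as a new end, and everything beyond it can be forgotten. So two live nodes always suffice. Eventually either one of them has descended a long way, or both score higher than the start. In the second case the lowest score belongs to an interior node, which has a small gradient.

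Comparing distant points precisely is expensive. We therefore apply the rule recursively, with a tolerance proportional to the length scale. The noisy coordinate of the gradient is needed only afterwards, to choose an end or to find the interior minimum.

Since $e^{C\sqrt{\log\kappa}}=O(\kappa)$, Theorem 1 is never worse than (1) by more than a constant factor. There are three regimes.

(I) $\tau\lesssim\epsilon$. The complexity falls from $\epsilon^{-4}$ to $\epsilon^{-2-o(1)}$.

(II) $\epsilon\ll\tau\ll\sigma$. The coefficient of $\epsilon^{-4}$ falls by a factor of $(\sigma/\tau)^{2-o(1)}$. No logarithm of $1/\epsilon$ is introduced.

(III) $\tau\asymp\sigma$. No direction dominates, and we recover (1).

## 4 Little Room to Spare: a Matching Lower Bound

Could any of the three terms in Theorem 1 be reduced further? In high dimension they cannot.

> **Theorem 2** (Lower bound). Let $0\le\tau\le\sigma$ and $0<\epsilon\le c\sqrt{\Delta L}$. For large enough $d$, consider problems on $\mathbb R^{1+d}$ that satisfy Assumptions 1 to 3 with $\vec\sigma=(\sigma-\tau,\tau/d,\dots,\tau/d)$. Any randomised algorithm that achieves $\mathbb E\|g(\hat z)\|_1\le\epsilon$ on all of them needs
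> $$N\ge c\left[\frac{\Delta L\tau^2}{\epsilon^4}+\frac{\Delta L+\sigma^2}{\epsilon^2}\right].$$

The proof, in Appendix C, adapts the construction of Arjevani et al. (2023) to coordinate-wise noise and adds a standard two-point argument. We claim no new technique there.

**Remark:** these problems satisfy Assumption 4 with $k=1$. Theorems 1 and 2 therefore determine the dimension-free complexity in all five parameters, up to the factor $e^{C\sqrt{\log\kappa}}$. In particular, the absence of a gain in regime (III) is unavoidable in the worst case.

## 5 Extending the Theory to Four Noisy Directions

With $k$ noisy directions a fork has $2^k$ children, and the frontier of the search no longer consists of two points. A polynomial gain survives.

> **Theorem 3** (Convergence rate for $k\le4$). Suppose Assumptions 1 to 4 hold with $k\in\{2,3,4\}$. Let $0<\epsilon\le\sqrt{\Delta L}$ and $R:=(\sigma^2+\epsilon^2)/(\tau^2+\epsilon^2)$. There is an algorithm that returns $\hat z$ with $\mathbb E\|g(\hat z)\|_1\le\epsilon$ using
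> $$N\le C\log^3(2R)\;\frac{\sigma^2+\epsilon^2}{\epsilon^2}\left[\frac{\Delta L}{\epsilon^2}R^{-\alpha_k}+R^{1/4}\right]$$
> gradient calls, where $\alpha_2=\frac18$, $\alpha_3=\frac19$ and $\alpha_4=\frac1{19}$.

The proof is in Appendix D. We grow the fork tree inside a box of positions of width about $h^2$, keeping one node per position and time. Unless the tree contains a nearly stationary point, this produces a point on the boundary that is better by about $h^2$ steps' worth of descent. By smoothness it suffices to look for that point on a boundary grid of spacing $h$. We estimate all the grid values together, by averaging line integrals over many paths.

**Remark 1:** why four? For $k\ge3$, evaluating the grid costs about as much as $h^{k-3}$ accurate gradients. For the same descent signSGD pays for $h^2$ of them. The method therefore wins when $k<5$.

**Remark 2:** we have not optimised the exponents $\alpha_k$, and we do not claim that they are tight.

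## 6 Discussion

The gain comes from the fact that $g$ is a gradient. Its quiet components determine differences of $f$ at each fixed position. What remains to be learnt from the noisy components is a single function of $k$ variables, however large $d$ may be.

These are results about oracle complexity. The algorithms need the problem constants and the noisy subspace, they store a search tree, and their constants are large. We do not know whether the subpolynomial factor in Theorem 1 is necessary. Nor do we know the largest $k$ for which the exponent in (1) can be improved.

## 7 Conclusion

The signSGD bound is tight for signSGD, but under very sparse noise it is far from the best possible. One noisy direction contributes only an additive cost, up to a subpolynomial factor, and as many as four still allow a rate faster than $N^{-1/4}$. Finding the exact rate for two noisy directions is a natural next step.

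---

## A General recipes for forking methods

**Units.** In Appendices A, B and D we replace $f$ by $f(\delta\,\cdot)/(L\delta^2)$, where $\delta=\epsilon/(100L)$. Then $L=1$, the target accuracy is $100$, and the gap is at most $T:=10^4\Delta L/\epsilon^2\ge1$. In terms of the rescaled noise levels, put
$$S:=1+\sigma^2,\qquad S_\perp:=1+\tau^2,\qquad \ell_*:=\min\{T,\,S/S_\perp\}\ge1 .$$
Up to universal factors, $\ell_*$ equals $\kappa$ and $S/S_\perp$ equals $R$. Call $z$ *flat* if $\|g(z)\|_1\le80$. Lengths are measured in $\ell_\infty$, and $k\le4$.

**Positions.** By Auerbach's lemma and the Hahn–Banach theorem, $U$ has a basis $u_1,\dots,u_k$, with companion vectors $e_1,\dots,e_k\in\mathbb R^d$, such that
$$\|u_i\|_1=\|e_i\|_\infty=1,\qquad\langle u_i,e_j\rangle=\mathbb I[i=j].$$
When $U$ is a coordinate subspace, both families are standard basis vectors.

The algorithms work in rounds. In a round that starts at $z$, the *position* of $z'$ is $x(z'):=(\langle u_i,z'-z\rangle)_{i\le k}$. The map
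$$P_p(z'):=z'+\sum_i\big(p_i-x_i(z')\big)e_i$$
moves a point to position $p$, and fixes points that are already there.

**The median trick.** Suppose an estimate in a normed space is within $\eta$ of its target with probability at least $3/4$. Draw $m$ independent copies, and select one that is within $2\eta$ of more than half of them, if there is one. By Hoeffding's inequality, with probability at least $1-e^{-m/8}$ a majority of the copies are accurate. In that case the selected copy exists and is within $3\eta$ of the target.

All estimates below use fresh samples. Their failure probabilities hold conditionally on the past, so union bounds apply.

**Forks.** To *fork* a point $z'$, first compute $\hat g$ with $\|\hat g-(I-\Pi)g(z')\|_1\le1$. A batch of size $n$ has expected error at most $\tau/\sqrt n$. By Markov's inequality and the median trick, $O(S_\perp\log(2/\pi))$ calls therefore suffice for failure probability $\pi$.

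Let $w$ minimise $\langle\hat g,w\rangle$ over $\{w\in U^\perp:\|w\|_\infty\le1\}$. The *children* of $z'$ are
$$z'+w+\sum_i s_ie_i,\qquad s\in\{\pm1\}^k .$$
They have positions $x(z')+s$ and lie within distance $5$ of $z'$. For one noisy coordinate this is Algorithm 1.

**Lemma A.1** (Descent). If $\hat g$ is accurate and $z'$ is not flat, some child has value less than $f(z')-1$.

*Proof.* Write $g=g(z')$. Let $X=\sum_i|\langle g,e_i\rangle|$, and let $A$ be the maximum of $\langle g,\cdot\rangle$ over the unit ball of $U^\perp$.

Any $q$ with $\|q\|_\infty\le1$ equals $\sum_i\langle u_i,q\rangle e_i$ plus a vector in $U^\perp$ of length at most $5$. Hence $80<\|g\|_1\le X+5A$, which gives $X+A>16$.

On $U^\perp$ the functionals $g$ and $(I-\Pi)g$ agree, so $\langle g,w\rangle\le-A+2$. By Assumption 2, the best child has value at most $f(z')-X-A+2+\frac{25}2<f(z')-1$. ∎

**Edge samples.** To estimate $f(z'+w)-f(z')$, query a uniformly random point of the segment and take the inner product of the answer with $w$. This is unbiased.

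Applying Assumption 2 in both directions between two points of the segment shows that $\langle g,w\rangle$ varies along it by at most $\|w\|_\infty^2$. Minkowski's inequality gives $\mathbb E\langle\xi,w\rangle^2\le\sigma^2\|w\|_\infty^2$. The variance of an edge sample is thus at most
$$\sigma^2\|w\|_\infty^2+\|w\|_\infty^4. \tag{2}$$
If $w\in U^\perp$, then $\langle\xi,w\rangle=\langle\xi-\Pi\xi,w\rangle$, and $\tau$ replaces $\sigma$.

**Lemma A.2** (Values on a tree). Consider a rooted tree of points with $M$ edges of length at most $5$, and depth at most $D$.

(a) With probability $1-\pi$, all values $f(z')-f(\mathrm{root})$ can be estimated to within $\eta$ using
$$O\big(M(1+DS/\eta^2)\log(2M/\pi)\big)$$
calls. If all edges lie in $U^\perp$, then $S_\perp$ replaces $S$.

(b) Suppose the tree was made by forks. Then the values at all its points of one given position can be estimated to within $\eta$, up to a common additive constant, at the cost in (a) with $S_\perp$.

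*Proof.* For (a), average $n$ samples on each edge and sum along the path from the root. By (2), each sum has variance at most $625DS/n$. For $n=\lceil CDS/\eta^2\rceil$ it is within $\eta/3$ with probability at least $3/4$. Repeat $O(\log(2M/\pi))$ times and apply the median trick at each point.

For (b), apply (a) to the image of the tree under $P_p$, where $p$ is the given position. This map sends an edge $w+\sum_is_ie_i$ to $w\in U^\perp$, and it fixes the points of interest. ∎

The next lemma reduces both upper bounds to the design of a single round.

**Lemma A.3** (Master lemma). Let $\Lambda>0$. Suppose that a round started at any point $z$ uses at most $N_1$ calls to produce a *proposal* $z'$ and a number $\hat D$. On request, it uses at most $N_2$ further calls to produce a *witness*. Suppose that

1. $\mathbb E\big|\hat D-(f(z')-f(z))\big|\le\Lambda/20$;
2. with probability at least $0.9$, either $f(z')\le f(z)-\Lambda$ or the witness is flat.

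Let $m=\lceil\log_2(4\sqrt{\ell_*})\rceil$. Then a point $\hat z$ with $\mathbb E\|g(\hat z)\|_1\le100$ can be found using
$$O\Big(m\big[(1+T/\Lambda)N_1+N_2\big]+m^3S+TS_\perp\Big)$$
calls.

*Proof.* Run $K=\lceil20T/\Lambda\rceil$ rounds from $z_0$, moving to the proposal whenever $\hat D<0$. Write $D=f(z')-f(z)$. A round changes $f$ by at most $\min\{0,D\}+|\hat D-D|$. Taking expectations and telescoping,
$$\frac1K\sum_{\text{rounds}}\mathbb P[D\le-\Lambda]\le\frac{T}{K\Lambda}+\frac1{20}\le\frac1{10}.$$
Request the witness of one uniformly random round. It is flat with probability at least $0.8$.

To pass to expectations, we need a fallback point with $\mathbb E\|g\|_1\le4\sqrt{\ell_*}$. If $\ell_*=T$, take $z_0$, for which Assumptions 1 and 2 give $\|g(z_0)\|_1\le\sqrt{2T}$.

Otherwise, take a random iterate from $\lceil T\rceil$ steps of signSGD with step size $1$ and batch size $\lceil S_\perp\rceil$. As in Bernstein et al. (2018), a step with batch noise $\bar\xi$ changes $f$ by at most $-\|g\|_1+2\|\bar\xi\|_1+\frac12$. Telescoping gives $\mathbb E\|g\|_1\le\frac32+2\sigma/\sqrt{S_\perp}\le4\sqrt{\ell_*}$.

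Now take the witnesses of $m$ independent runs, together with an independent fallback. The smallest gradient norm among these candidates has expectation at most $80+5^{-m}\cdot4\sqrt{\ell_*}\le81$.

Estimate the gradient of each candidate with a batch of size $\lceil(m+1)^2S\rceil$, and output the candidate with the smallest estimated norm. This loses at most the sum of the $m+1$ estimation errors, which has expectation at most $1$. ∎

## B Proving the convergence rate of forkSGD

Here $k=1$, so positions are integers. Set
$$J=\max\big\{1,\lceil\sqrt{\log_2\ell_*}\,\rceil\big\},\qquad B=2^J,\qquad \ell=B^J ,$$
so that $\ell_*\le\ell\le4^J\ell_*$. Starting from $m_0=0$ and $\ell_0=1$, define for $0\le j<J$
$$\eta_j=\frac{B^j}{24J},\qquad m_{j+1}=m_j+2\eta_j,\qquad M_j=m_{j+1}+2\eta_j,\qquad \ell_{j+1}=B(\ell_j-2M_j).$$
Since $B\ge2$, we have $m_{j+1}\le4\eta_j$ and $M_j\le6\eta_j$. By induction $\ell_j\ge B^j(1-\frac j{2J})$. In particular,
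$$\ell_J\ge\ell/2,\qquad m_J<\ell/4. \tag{3}$$

A *node* $n$ is a point together with a known real label $\lambda(n)$. Its *score* is $v(n):=f(n)+\lambda(n)$. Copies of a node count as distinct nodes.

> **Algorithm B.1** Search
>
> $\mathrm{Search}_0(r)$: fork $r$. Return $(\mathcal C,a,b)$, where $\mathcal C$ holds a copy of $r$, and $a,b$ are the left and right children with label $\lambda(r)+1$.
>
> $\mathrm{Search}_{j+1}(r)$: set $\mathcal C_0=\emptyset$ and $a_0=b_0=r$. For $t=1,\dots,B$, make the following *pass*.
>
> 1. Run $(\mathcal C',a',b')=\mathrm{Search}_j(a_{t-1})$ and $(\mathcal C'',a'',b'')=\mathrm{Search}_j(b_{t-1})$. The *pool* is $\mathcal C_{t-1}\cup\mathcal C'\cup\mathcal C''$. The *tips* are $a',b',a'',b''$.
> 2. At each position that holds a tip, estimate the scores of all pool nodes and tips there to within $\eta_j$, using Lemma A.2(b). Subtract $M_j$ from the estimates for tips. The node with the smallest result *wins*. The position is *open* if a tip wins.
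> 3. Let $a_t$ be a copy of the winner at the largest open position $\le x(r)$. Let $b_t$ be a copy of the winner at the smallest open position $\ge x(r)$. Lower the labels of both copies by $2M_j$.
> 4. Let $W_t=[x(a_t),x(b_t)]$. Let $\mathcal C_t$ consist of the pool nodes with position in the interior of $W_t$.
>
> Return $(\mathcal C_B,a_B,b_B)$.

Step 2 uses the tree of all forks made so far in the current call, including those whose nodes have been discarded.

Whatever the estimates, the output of $\mathrm{Search}_j(r)$ has three properties:

- $x(a)\le x(r)\le x(b)$;
- every node of $\mathcal C$ has position strictly between $x(a)$ and $x(b)$;
- $\lambda(a)=\lambda(b)=\lambda(r)+\ell_j$.

These follow by induction, provided that step 3 is well defined. To check that it is, note that the leftmost tip has position at most $x(a_{t-1})\le x(r)$ and lies strictly to the left of the whole pool. Its position is therefore open. The same holds on the right.

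Define the *envelope* $E(p)$ of a triple $(\mathcal C,a,b)$ as the least score among its nodes at position $p$, or $+\infty$ if there are none. Write $E_t$ for the envelope of $(\mathcal C_t,a_t,b_t)$.

**Lemma B.1** (Pruning is safe). Suppose all estimates are accurate. Then the output of every call $\mathrm{Search}_j(r)$ satisfies $E(x(r))\le v(r)$. Moreover, in pass $t$ of $\mathrm{Search}_{j+1}$, the following hold for every $p\in W_t$.

(i) If $n$ is a pool node or tip at $p$ and $n\notin\mathcal C_t$, then $E_t(p)\le v(n)-m_{j+1}$.

(ii) $E_t(p)\le E_{t-1}(p)$.

*Proof.* We begin with (i). Suppose first that $p$ is an endpoint of $W_t$. The winner $n^*$ at $p$ is then a tip, and $v(n^*)-M_j\le v(n)+2\eta_j$ whether or not $n$ is a tip. The new end at $p$ has score
$$v(n^*)-2M_j\le v(n)+2\eta_j-M_j=v(n)-m_{j+1}.$$

Suppose instead that $p$ is interior to $W_t$. Since $n\notin\mathcal C_t$, the node $n$ is a tip. No interior position is open, so the winner $n^*$ is a pool node and belongs to $\mathcal C_t$. It satisfies $v(n^*)\le v(n)-M_j+2\eta_j=v(n)-m_{j+1}$. This proves (i).

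We prove the other two claims by induction on $j$. The inequality $E(x(r))\le v(r)$ is immediate for $j=0$. Assume it for $j$, and consider pass $t$ at level $j+1$.

By (i), $E_t(p)\le v(n)$ for every pool node or tip $n$ at $p$. This covers the nodes of $\mathcal C_{t-1}$. If $a_{t-1}$ or $b_{t-1}$ is at $p$, the induction hypothesis supplies a pool node or tip at $p$ whose score is no larger. This proves (ii).

Finally, $x(r)$ lies in every $W_t$, so (ii) gives $E_B(x(r))\le E_0(x(r))=v(r)$. ∎

Next we extract a flat point from the record of a search. Take a call with output $(\mathcal C,a,b)$, and a closed interval $I$ whose endpoints are integers or infinite. A node of $\mathcal C$ is *inner* if its position is interior to $I$. Any other node of $\mathcal C\cup\{a,b\}$ with position in $I$ is a *rim* node.

> **Algorithm B.2** Locate
>
> **Input:** a completed call of Search and an interval $I$
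>
> At level $0$, or if there is no inner node, return the root of the call. At level $j+1$:
>
> 1. Estimate the scores of the inner nodes to within $\eta_j$, up to a common constant, using Lemma A.2(a). Let $n^*$ have the smallest estimate.
> 2. Find the level-$j$ call that produced $n^*$, and let $t$ be the pass in which it ran.
> 3. Recurse on that call with the interval $I'=I\cap W_t\cap\dots\cap W_B$.

**Lemma B.2** (A trap contains a flat point). Suppose all estimates are accurate. If a level-$j$ call has an inner node whose score is at least $m_j$ below that of every rim node, then Locate returns a flat point.

*Proof.* At level $0$, the inner node is the copy of $r$. Both children have position in $I$, so both are rim nodes. The hypothesis says that their values are at least $f(r)-1$. By Lemma A.1, $r$ is flat.

At level $j+1$, let $\mu$ be the least score of an inner node. Then $v(n^*)\le\mu+2\eta_j$, and every rim node has score at least $\mu+m_{j+1}$. In particular,
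$$E_B(p)\ge\mu\quad\text{for all }p\in I. \tag{4}$$

The node $n^*$ survived passes $t,\dots,B$, so it is inner for the sub-call and the interval $I'$. Let $n$ be any rim node for that sub-call and interval, with position $p\in I'$. There are two cases.

- Suppose $n\in\mathcal C_B$. Then $n$ is not a tip, and $p$ is interior to each of $W_t,\dots,W_B$. Since $n$ is not inner for $I'$, the position $p$ must be an endpoint of $I$. So $n$ is a rim node of the level-$(j+1)$ call, and $v(n)\ge\mu+m_{j+1}$.
- Suppose $n\notin\mathcal C_B$. In some pass $t'\ge t$, it was a pool node or tip that did not enter $\mathcal C_{t'}$. Since $p$ lies in $W_{t'},\dots,W_B$, Lemma B.1 and (4) give
$$\mu\le E_B(p)\le E_{t'}(p)\le v(n)-m_{j+1}.$$

In both cases $v(n)\ge\mu+2\eta_j+m_j\ge v(n^*)+m_j$. The sub-call therefore satisfies the hypothesis of the lemma, and induction finishes the proof. ∎

*Proof of Theorem 1.* We define forkSGD as the procedure of Lemma A.3, with $\Lambda=\ell/8$ and the following round.

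**The round.** Give $z$ the label $0$ and run $\mathrm{Search}_J(z)$, obtaining $(\mathcal C,a,b)$. Both $a$ and $b$ have depth $\ell$ in the fork tree. Apply Lemma A.2(a) to their two paths with accuracy $\ell/16$, and propose the end with the smaller estimate.

Form $\hat D$ by summing averages of $\lceil CS/\ell\rceil$ fresh samples per edge along the path to the proposal. By (2), condition 1 of Lemma A.3 holds. The witness is the output of Locate with $I=\mathbb R$.

**Correctness.** The round and its witness use $2^{O(J^2)}$ forks and applications of Lemma A.2. Give each a failure probability $2^{-CJ^2}$, so that with probability at least $0.9$ all are accurate. Assume that they are.

If $\min\{f(a),f(b)\}\le f(z)-\ell/4$, then the proposal has value at most $f(z)-\Lambda$.

Otherwise, (3) gives $v(a),v(b)>f(z)+\ell/4>f(z)+m_J$. By Lemma B.1 some node of the output has score at most $f(z)$, and this node must belong to $\mathcal C$. The only rim nodes are $a$ and $b$, so Lemma B.2 shows that the witness is flat. This is condition 2.

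**Cost.** A level-$j$ call makes $(2B)^j$ forks, and its tree has depth $B^j$. All logarithmic factors are $O(J^2)$. Since $(2B)^J=2^J\ell$, the forks of one round cost $2^{O(J)}\ell S_\perp$ calls.

A round contains $B(2B)^{J-j-1}$ passes at level $j+1$. Each uses Lemma A.2(b) at most four times, with
$$M\le2(2B)^{j+1},\qquad D/\eta_j^2\le B^{j+1}/\eta_j^2\le576J^2B .$$
Summed over the $J$ levels, these comparisons also cost $2^{O(J)}\ell S_\perp$. Choosing the proposal and computing $\hat D$ cost $2^{O(J)}(\ell+S)$.

At level $j+1$ of Locate we have $MD/\eta_j^2=O(2^jJ^2B^2)$, so the witness costs $2^{O(J)}(\ell+S)$.

As $m=O(J^2)$, Lemma A.3 gives a total of
$$2^{O(J)}(1+T/\ell)(\ell S_\perp+S).$$
Now $\ell S_\perp\le4^JS$, and $TS/\ell\le TS/\ell_*\le S+TS_\perp$. The total is therefore $2^{O(J)}(TS_\perp+S)$, with $J=O(1+\sqrt{\log\kappa})$. Restoring the units proves the theorem. ∎

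## C Proving the lower bound

We use the chain function of Carmon et al. (2020),
$$F(y)=-\Psi(1)\Phi(y_1)+\sum_{j=2}^n\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big].$$
Here $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. The function $\Psi(t)$ equals $\exp(1-(2t-1)^{-2})$ for $t>\frac12$ and vanishes otherwise.

We need the following facts (Carmon et al., 2020, Lemmas 2 and 3; Arjevani et al., 2023, Lemma 2):

- $F(0)-\inf F\le12n$, $\ \|\nabla F\|_\infty\le23$ and $\|\nabla^2F\|_{\rm op}\le152$.
- If $|y_n|<1$, then some $j$ has $|y_j|<1$ and $|\partial_jF(y)|>1$.

*Proof of Theorem 2.* The first construction ignores the first coordinate, so we work on $\mathbb R^d$.

**The function.** Draw independent uniform vectors $v_1,\dots,v_n\in\{\pm1\}^d$. Call the draw *good* if $|\langle v_j,v_l\rangle|\le d/(184n)$ for all $j\ne l$. Let $Q=736n(23n+1)$ and $\psi(t)=Q\tanh(t/Q)$, and set
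$$y_j(z)=\frac1d\sum_iv_{ji}\psi(z_i),\qquad \bar f(z)=F(y(z))+\frac{Q^2}{4d}\sum_i\log\cosh(z_i/Q).$$
The gap at $0$ is at most $12n$, and
$$d\,\partial_i\bar f(z)=\psi'(z_i)\sum_jv_{ji}\partial_jF(y)+\tfrac14\psi(z_i). \tag{5}$$

For a good draw, the Gram matrix of the $v_j$ has norm at most $2d$. Also $|\psi'|\le1$ and $|\psi''|\le1/Q$. Hence
$$|w^\top\nabla^2\bar f\,w|\le\Big(304+\frac{23n}Q+\frac14\Big)\frac{\|w\|_2^2}d\le306\|w\|_\infty^2.$$

**Large gradients.** We claim that for a good draw, $|y_n(z)|<1$ implies $\|\nabla\bar f(z)\|_1\ge\frac12$. Let $A=\frac1d\sum_i|\psi(z_i)|$. If $A\ge4(23n+1)$, the claim is immediate from (5).

Otherwise, take $j$ with $|y_j|<1$ and $|\partial_jF|>1$. Since $1-\psi'=\psi^2/Q^2\le|\psi|/Q$, equation (5) gives
$$\|\nabla\bar f\|_1\ge|\langle v_j,\nabla\bar f\rangle|\ge|\partial_jF|-\frac{|y_j|}4-\frac{23n}{184n}-\frac{23nA}Q\ge\frac12 .$$

**The oracle.** Let $q$ be the largest index with $|y_q|\ge\frac12$, or $0$ if there is none. Let $G(z)$ be the gradient given by (5) when every $v_j$ with $j>q$ is replaced by zero, including inside $y$.

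By the form of $F$, we have $\partial_jF(y)=0$ for $j>q+1$, and $\nabla\bar f(z)$ is determined by $v_1,\dots,v_{q+1}$. Only the terms $j=q$ and $j=q+1$ differ between $\nabla\bar f$ and $G$. So $\|\nabla\bar f-G\|_\infty\le69/d$.

The oracle returns $G+(Z/\theta)(\nabla\bar f-G)$, where $Z$ is Bernoulli with mean $\theta$. It is unbiased, and each coordinate has standard deviation at most $\frac{69}d\sqrt{1/\theta-1}$.

**Slow progress.** Let $N\le n/(4\theta)$, and count the output as query $N+1$. Condition on the algorithm's randomness and on the variables $Z$. Let $s_t$ be the number of ones among the $Z$ before query $t$.

Consider a simulated run that answers query $t$ as though $v_j=0$ for all $j>s_{t+1}$. Its $t$-th query $z^t$ depends only on $v_1,\dots,v_{s_t}$. For $j>s_t$, Hoeffding's inequality gives
$$\mathbb P\big[|y_j(z^t)|\ge\tfrac12\big]\le2e^{-d/(8Q^2)}.$$
If none of these events occurs, then $q\le s_t$ at every query, and by induction the simulated and true runs coincide. For large $d$, with probability at least $3/4$ none of them occurs and the draw is good.

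Markov's inequality gives $\mathbb P[s_{N+1}\ge n]\le\frac14$. So with probability at least $\frac12$, the draw is good and the output has $|y_n|<\frac12$. Some fixed good draw therefore has $\mathbb E\|\nabla\bar f(\hat z)\|_1\ge\frac14$.

**Scaling.** Take $f(z)=5\epsilon b\,\bar f(z/b)$ with
$$b=\frac{1530\epsilon}L,\qquad n=\Big\lfloor\frac{\Delta L}{91800\epsilon^2}\Big\rfloor,\qquad\frac1\theta=1+\Big(\frac{\tau}{345\epsilon}\Big)^2.$$
Assumptions 1 to 3 hold, and the expected gradient norm is at least $5\epsilon/4$. Hence a successful algorithm needs
$$N>\frac n{4\theta}\ge c\,\frac{\Delta L}{\epsilon^2}\Big(1+\frac{\tau^2}{\epsilon^2}\Big).$$

**The remaining term.** If $\sigma\le2\tau$, this already dominates $\sigma^2/\epsilon^2$. Otherwise, let $f_\pm=\frac L2(x\mp4\epsilon/L)^2$, where $x$ is the first coordinate. Add Gaussian noise of standard deviation $\sigma/2\le\sigma-\tau$ to that coordinate.

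Each query contributes $128\epsilon^2/\sigma^2$ to the Kullback–Leibler divergence between the two runs. If $N\le\sigma^2/(1024\epsilon^2)$, Pinsker's inequality bounds their total variation distance by $\frac14$. At every point $\|g_+\|_1+\|g_-\|_1\ge8\epsilon$. The two expected gradient norms therefore sum to at least $6\epsilon$, and the algorithm fails on one of the two problems. ∎

## D Analysis for up to four noisy directions

Let $k\in\{2,3,4\}$. Put $\beta=0$ for $k\le3$ and $\beta=1$ for $k=4$. For an integer $h\ge1$, set
$$\ell=32h^2,\qquad H=66\ell^2 .$$
Let $\Gamma$ be the set of points of $(h\mathbb Z)^k$ on the boundary of the box $[-\ell,\ell]^k$.

**Lemma D.1** (Values on the boundary). With probability at least $0.99$, all values $f(P_p(z))-f(z)$ for $p\in\Gamma$ can be estimated to within $h^2$ using $O\big(h^\beta(S+h^2)\log^2(2h)\big)$ calls.

*Proof.* Fix $p_0\in\Gamma$ and cut the segment from $z$ to $P_{p_0}(z)$ into $\ell$ edges of length at most $4$. Lemma A.2(a) estimates the difference along it to within $h^2/2$ using $O(\ell+S)$ calls. It remains to estimate differences within $\Gamma$.

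We use the method of random paths (Lyons & Peres, 2016, Chapter 2). Each face of $\Gamma$ is a $(k-1)$-dimensional grid with $64h$ edges per side. To join two vertices of a face, pick a uniformly random third vertex of that face. Connect it to each of them by a monotone grid path that stays within $O(1)$ grid steps of the straight segment.

Consider one of these two legs, and an edge $t$ grid steps from its fixed endpoint. The leg can use this edge only if the random vertex lies in a cone of angular width $O(1/(1+t))$. This has probability $O((1+t)^{2-k})$, and there are $O((1+t)^{k-2})$ such edges.

Any $p\in\Gamma$ can be joined to $p_0$ through at most three faces. Let $\phi_p(e)$ be the expected signed number of times that the resulting path crosses the edge $e$. Then
$$\sum_e\phi_p(e)^2=O\Big(\sum_{t=0}^{64h}(1+t)^{2-k}\Big)=O(\rho),$$
where $\rho=h$, $\log(2h)$ and $1$ for $k=2$, $3$ and $4$ respectively.

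Each grid edge corresponds to a displacement $he_i$, of length $h$. Let $\hat D_e$ be the average of $n$ edge samples along it. True differences telescope along every path, so $\sum_e\phi_p(e)\hat D_e$ is an unbiased estimate of $f(P_p(z))-f(P_{p_0}(z))$. By (2), its variance is $O(\rho(h^2S+h^4)/n)$.

For $n=\lceil C\rho(S/h^2+1)\rceil$, this estimate is within $h^2/6$ with probability at least $3/4$. The same samples serve every $p$. Repeat $O(\log(2h))$ times and apply the median trick for each $p$. There are $O(h^{k-1})$ edges, so the cost is $O(h^{k-3}\rho(S+h^2)\log(2h))$, which is within the stated bound. ∎

*Proof of Theorem 3.* We construct a round for Lemma A.3 with $\Lambda=\ell/8$.

**The search.** Layer $0$ consists of $z$. For $t<H$, fork each point of layer $t$ whose position is interior to the box. At most $2^k$ children land at any one position. Estimate their values to within $\frac18$, by applying Lemma A.2(b) to their paths from $z$. Keep the child with the smallest estimate for layer $t+1$.

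Call a kept point *terminal* if its position is on the boundary of the box, or if it lies in layer $H$.

**The proposal.** Each terminal point $z'$ gives at most $2^k$ *candidates* $P_p(z')$, with $p\in\Gamma$. If $x(z')$ is on the boundary, let $p$ range over the corners of a grid cell that contains $x(z')$ and lies in a face. Otherwise, let $p$ range over the corners of the box. For each candidate, write
$$f(P_p(z'))-f(z)=\big[f(P_p(z'))-f(P_p(z))\big]+\big[f(P_p(z))-f(z)\big]. \tag{6}$$
The map $P_p$ sends the path from $z$ to $z'$ to a path with edges in $U^\perp$. Along that path, Lemma A.2(a) estimates the first bracket to within $h^2$, with $S_\perp$ in the cost. Lemma D.1 estimates the second bracket. The total error is at most $2h^2=\ell/16$. Propose the candidate with the smallest estimate.

To form $\hat D$, estimate (6) afresh for the proposal. For the first bracket, average $\lceil CS_\perp\rceil$ samples on each of its at most $H$ edges. For the second, cut the segment into $\ell$ edges and average $\lceil CS/\ell\rceil$ samples on each. By (2), the variance is at most $(\Lambda/20)^2$, which gives condition 1.

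**The witness.** Start at $z$. At a non-terminal point, estimate the change in $f$ to each of its children to within $\frac18$, using Lemma A.2(a).

- If no estimate is below $-\frac78$, return the current point.
- Otherwise, take the child with the smallest estimate, and move to the point of the next layer that was kept at its position.

If a terminal point is reached, return it.

**Correctness.** The number of estimates is polynomial in $h$. At the price of a factor $O(\log(2h))$ in their cost, all of them, together with those of Lemma D.1, are accurate with probability at least $0.9$. Assume that they are.

If the walk stops at a non-terminal point, no child lowers $f$ by more than $1$. By Lemma A.1, the witness is flat.

Otherwise, each move lowers $f$ by at least $\frac78-\frac18-\frac14=\frac12$, and the walk reaches a terminal point $z'$. This point is a convex combination of its candidates. If they lie within distance $\varrho$ of $z'$, averaging Assumption 2 over them shows that one has value at most $f(z')+\varrho^2/2$. There are two cases.

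- If $x(z')$ is on the boundary, the walk took at least $\ell$ steps and $\varrho\le4h$. Some candidate is below $f(z)$ by at least $\ell/2-8h^2=\ell/4$.
- Otherwise, the walk took $H$ steps and $\varrho\le8\ell$. Some candidate is below $f(z)$ by at least $33\ell^2-32\ell^2\ge\ell/4$.

The proposal is within $\ell/8$ of the best candidate, so its value is at most $f(z)-\Lambda$. This is condition 2.

**Cost.** There are $O(\ell^kH)$ forks, comparisons and candidates. Apart from the single use of Lemma D.1, each costs $O(H^2S_\perp\log(2h))$ calls. Since $\ell^kH^3=O(h^{2k+12})$,
$$N_1=O\big((h^{2k+12}S_\perp+h^\beta S)\log^2(2h)\big),\qquad N_2=O\big(h^4S\log(2h)\big).$$
Choose $h=\lceil(S/S_\perp)^{1/(2k+12-\beta)}\rceil$. The exponent is $\frac1{16}$, $\frac1{18}$ and $\frac1{19}$ for $k=2$, $3$ and $4$. Then $N_1=O(h^\beta S\log^2(2h))$, and Lemma A.3 gives a total of
$$O\Big(\log^3(2R)\;S\,\big[Th^{\beta-2}+h^4\big]\Big).$$
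Finally, $h^{\beta-2}=O(R^{-\alpha_k})$ and $h^4=O(R^{1/4})$. Restoring the units proves the theorem. ∎
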